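# On the Rings in Which Abstract Linear Programming Duality Holds

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Hoffman [9] observed that the inequality max ≤ min of linear programming needs only a partially ordered semiring $S$, which contains the data, and a set $P$ of order-preserving multipliers, over which the variables range. The known proofs of max = min, by contrast, used a field. He asked for all systems in which max = min holds (Problem A) and, where it fails, for all matrices for which it survives (Problem B).

For totally ordered rings, with $P$ the positive cone, much is known. Duality holds over division rings [2], there are gaps over other rings [5], and over the integers Problem B leads to total unimodularity [10]. Duality theorems for other ordered structures appear in [6] and [12]. We know of no characterization allowing both a partial order and a set $P$ unrelated to the positive cone, as Hoffman's postulates do.

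This paper solves Problem A for every ring with identity, commutative or not, provided that $0,1\in P$. Duality holds if and only if the order is assembled from ordered division rings, $P$ is large enough, and linear *equations* obey a Fredholm alternative (Theorem 4.1). For commutative Noetherian rings the answer is an explicit list, whose nontrivial members are built from Artinian Gorenstein rings (Theorem 4.3). Under the conditions on the order and on $P$ alone, we also solve Problem B (Theorem 3.3).

The Fredholm alternative is an infinite family of conditions, and Section 5 shows that this is unavoidable. Every downward closed set of sizes $m\times n$ is the exact set of sizes in which duality holds for some ring. For commutative rings the only further restriction is symmetry. We do not classify the semirings that are not rings, but it follows that Problem A, in its full generality, has no answer by finitely many first-order axioms.

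Our condition on equations is a relative of the exactness of Wilding, Johnson and Kambites [11]. Its bounded versions for modules are studied in [4] and [1]. The order used in our examples appears, on the dual numbers, in work of Fritz [7]. Localization at maximal filters is standard for lattice-ordered groups [3], and the construction by chains in Section 5 is in the style of model-theoretic forcing [8].

## 2. Formulation of the Problem for Rings

Throughout, $S$ is a ring with identity, partially ordered so that $a\le b$ implies $a+s\le b+s$. The set $P\subseteq S$ contains $0$ and $1$, and $a\le b$, $p\in P$ imply $pa\le pb$ and $ap\le bp$. We do not assume that $1\ge0$, or that $P$ is closed under any operation. Put
$$K=\{k:k\ge 0\},\qquad I=K-K,\qquad T=\text{the subring generated by }P .$$
Then $I$ is a $T$-bimodule. Two elements of $K$ are *disjoint* if $0$ is the only element of $K$ below both.

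For an $m\times n$ matrix $A$, a column $b$ and a row $c$ over $S$, the two programs are
$$\text{maximize } cx\ \text{ subject to } Ax\le b,\ x\in P^n,\tag{2.1}$$
$$\text{minimize } yb\ \text{ subject to } yA\ge c,\ y\in P^m.\tag{2.2}$$
If $x,y$ are feasible, with slacks $u=b-Ax$ and $v=yA-c$, then
$$yb-cx=yu+vx,\tag{2.3}$$
and every term on the right lies in $K$.

*Duality holds for $A$* if, for all $b,c$ making both programs feasible, some feasible pair has $cx=yb$. It holds *in size $(m,n)$* if it holds for all $m\times n$ matrices, and *in $S$* if it holds in all sizes.

The *mirror image* of a statement is obtained by reversing all products, and is marked by a prime. The substitution $(A,b,c)\mapsto(-A^\top,-c^\top,-b^\top)$ shows that duality in size $(m,n)$ for $S$ is equivalent to duality in size $(n,m)$ for the opposite ring.

We shall use four conditions.

**(C1)** For each $u\in I$ there is $p\in P$ with $1-p\in P$ and $up\ge0\ge u(1-p)$.

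**(C2)** For all $k,l\in K$ there is $p\in P$ such that $l-kp$ lies in $K$ and is disjoint from $k$.

**(C3)** If $x\in P^n$, $z\in T^n$, $k\in K$, and $k(x_j+z_j)\ge0$ for all $j$, then $x+zt\in P^n$ for some $t\in T$ with $kt=k$.

**(F)** For every $m\times n$ matrix $A$, every $b\in S^m$ and every $k\in K$, there are $t\in T$, $x\in T^n$, $y\in T^m$ with
$$Ax=bt,\qquad yA=0,\qquad yb=k(1-t).$$

The first two provide signs and quotients. The third says that $P$ is not too small. Over a field, with $k=1$, the last says that either $Ax=b$ is solvable or $yA=0$, $yb=1$ is solvable.

## 3. The Division Rings Contained in the Order

**Lemma 3.1:** Assume (C1) and (C1′). Then $I$ is a lattice-ordered group. If $k,l\in K$ are disjoint, there are $p,p'\in P$ with
$$kp=k=p'k,\qquad lp=0=p'l,\tag{3.1}$$
and $qk$ and $kq$ are disjoint from $l$ for every $q\in P$.

Proof: Take $p$ as in (C1). Then $up\ge u$ and $up\ge 0$. If $h\ge u$ and $h\ge 0$, then $h=hp+h(1-p)\ge up$. So $up=u\vee0$, and $I$ is a lattice.

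For $u=k-l$ this gives $kp-lp=k$, that is, $k(1-p)+lp=0$. Both terms lie in $K$, so both vanish. If $h=qk\wedge l$, then $0\le hp\le lp=0$ and $0\le h(1-p)\le qk(1-p)=0$, so $h=0$. The rest is the mirror image. ∎

Call a maximal proper filter $U$ of the lattice $K$ a *place*. An element of $K$ lies outside $U$ exactly when it is disjoint from a member of $U$. Hence $\{u:|u|\notin U\}$ is a convex sublattice subgroup of $I$, and by Lemma 3.1 it is a sub-bimodule. The quotient $I_U$ is totally ordered, because $u^+\wedge u^-=0$.

We say that a relation holds *at $U$* if it holds in $I_U$. Thus $k\in K$ is positive at $U$ exactly when $k\in U$. Every nonzero $k\in K$ belongs to some place, so an equation or inequality holds in $I$ if and only if it holds at every place.

**Lemma 3.2:** Assume (C1), (C2) and their mirror images. For each place $U$ there are a totally ordered division ring $D$, ring homomorphisms $\lambda,\rho:T\to D$, and an additive map $\iota:I\to D$ inducing an order isomorphism $I_U\cong D$, such that
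$$\iota(sut)=\lambda(s)\,\iota(u)\,\rho(t),\qquad \lambda(P)=\rho(P)=\iota(K)=D_{\ge0}.$$

Proof: Let $k\in U$. By (C2) and (C2′), each $l\in K$ has at $U$ both the form $kp$ and the form $p'k$, with $p,p'\in P$. So $I_U=kT=Tk$ for every $k\in U$, and $I_U$ is a simple right $T$-module.

Fix $k$. If $kt=0$ at $U$, then $I_Ut=Tkt=0$. The right annihilator of $k$ at $U$ is therefore a two-sided ideal, and the quotient $D$ of $T$ by it is a division ring. Let $\rho$ be the quotient map. Put $\iota(u)=\rho(t)$ when $u=kt$ at $U$, and $\lambda(s)=\iota(sk)$. Order $D$ by means of $\iota$.

The displayed formulas follow, and $\lambda$ is multiplicative by the first of them. The nonnegative elements are closed under products because $\iota(l)\rho(p)=\iota(lp)$. ∎

For an $m\times n$ matrix $A$ and a place, put
$$W=\{(\rho z,-\iota(Az)):z\in T^n,\ Az\in I^m\},$$
$$W'=\{(\iota(wA),\lambda w):w\in T^m,\ wA\in I^n\}.$$
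Here $W$ is a right vector space of columns and $W'$ is a left vector space of rows, both of length $n+m$ over $D$. Computing $\iota(wAz)$ in two ways gives $W'\subseteq W^\perp$.

**Theorem 3.3:** Assume (C1)–(C3) and their mirror images. Duality holds for $A$ if and only if $\dim W+\dim W'=m+n$ at every place.

Proof: *Necessity.* Suppose the sum is smaller at some place. Choose a positive column $p^0=(1,\tau,\tau^2,\dots)$, with $\tau$ a positive integer, that agrees with no member of $W$ in more than $\dim W$ coordinates. This is possible: finitely many proper subspaces must be avoided, and by Vandermonde's determinant each contains fewer than $m+n$ such columns. Every point of $p^0+W$ then has at most $\dim W$ zeros. Choose a positive row $q^0$ in the same way for $W'$. Then $qp>0$ for all nonnegative $p\in p^0+W$ and $q\in q^0+W'$.

Take $x,y$ with entries in $P$ and $u,v$ with entries in $K$ such that $(\rho x,\iota u)=p^0$ and $(\iota v,\lambda y)=q^0$. Put $b=Ax+u$ and $c=yA-v$. Both programs are feasible. Every feasible pair gives such points $p,q$, and $\iota$ maps its gap (2.3) to $qp>0$.

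*Sufficiency.* We use the duality theorem over an ordered division ring [2] in its symmetric form:

> If $p^0,q^0\ge0$, there are nonnegative $p\in p^0+W$ and $q\in q^0+W^\perp$ with $qp=0$.

We also need cut-offs. Given $h,e\in K$, write $e=hp+d$ by (C2), and apply (3.1) to $h$ and $d$. This yields $s,s'\in P$ with
$$\rho s=\lambda s'=1\ \text{ wherever } h>0,\qquad \rho s=\lambda s'=0\ \text{ wherever } h=0<e.\tag{3.2}$$

Let $x,y$ be feasible, with slacks $u,v$, and put $k=\sum u_i+\sum v_j$. A *correction* is a pair $z\in T^n$, $w\in T^m$ such that the entries of $Az$ and $wA$ lie in $I$ and vanish wherever $k$ does. Its *defect* is the sum of the negative parts of the elements
$$k(x_j+z_j),\quad (u-Az)_i,\quad (y_i+w_i)k,\quad (v+wA)_j,$$
$$-\big[(y+w)(u-Az)+(v+wA)(x+z)\big].$$
The defect vanishes wherever $k$ does. At any other place it depends only on the points of $W$ and $W'$ defined by $z$ and $w$.

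For each place $U$, some correction has defect zero at $U$. This is clear if $k=0$ at $U$. Otherwise apply the quoted theorem to $p^0=(\rho x,\iota u)$ and $q^0=(\iota v,\lambda y)$. Since $W'=W^\perp$, it supplies $z,w$ making all the displayed elements nonnegative at $U$. Take (3.2) with $h=k$ and $e=\sum|(Az)_i|+\sum|(wA)_j|$. Then $(zs,s'w)$ is a correction with the same points at $U$.

Next let $(z^1,w^1)$ and $(z^2,w^2)$ be corrections, with defects $\delta_1$ and $\delta_2$. Take (3.2) with $h=\delta_1$ and $e=k$. The correction
$$\big(z^1(1-s)+z^2s,\ \ (1-s')w^1+s'w^2\big)$$
has positive defect exactly where $\delta_1\wedge\delta_2>0$. So if no defect were zero, no finite meet of defects would be zero. All defects would then belong to one place, contrary to the previous paragraph.

Let $(z,w)$ have defect zero. By (C3) and (C3′) there are $t,t'\in T$ with $kt=k=t'k$, $x+zt\in P^n$ and $y+t'w\in P^m$. The correction $(zt,t'w)$ has the same points as $(z,w)$ wherever $k>0$, so its defect is zero too. Thus $x+zt$ and $y+t'w$ are feasible and their gap is at most $0$. By (2.3) it equals $0$. ∎

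## 4. Rings for Which Duality Holds

**Theorem 4.1:** Let $S$ be a ring with identity, ordered as in Section 2, with $0,1\in P$. Duality holds in $S$ if and only if (C1)–(C3), their mirror images, and (F) hold.

Proof: *Sufficiency.* Fix $A$ and a place. By Theorem 3.3 it is enough to show that every column $(\alpha,\beta)$ annihilated by $W'$ lies in $W$.

Choose $z\in T^n$ and $a\in I^m$ with $\rho z=\alpha$ and $\iota a=-\beta$. Put $g=a-Az$. If $w\in T^m$ and $wA\in I^n$, then $wg\in I$ and
$$\iota(wg)=-\lambda(w)\beta-\iota(wA)\alpha=0.$$

Take $k\in K$ with $\iota k>0$. Apply (F) to $A$ with $k$ times the $n\times n$ identity matrix written below it, and to $g$ followed by $n$ zeros. We get $t,x,w,\tilde w$ over $T$ with
$$Ax=gt,\qquad kx=0,\qquad wA+\tilde wk=0,\qquad wg=k(1-t).$$
The third equation puts $wA$ in $I^n$, so the fourth gives $\rho t=1$. The second gives $\rho x=0$. Since $A(zt+x)=at$, the vector $zt+x$ defines the point $(\alpha,\beta)$ of $W$.

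*Necessity.* Duality passes to the opposite ring, so each condition, once proved, brings its mirror image. We may use equations (pairs of inequalities) and free variables (differences of two variables). They correspond in the dual to free variables and equations, respectively. Free variables take values in $T$.

(C1). Let $u=k_1-k_2$ with $k_1,k_2\in K$, and put $k=k_1+k_2$. Maximize $k_1x_1+k_2x_2$ subject to
$$x_1+x_2=1,\qquad kx_1+kx_2\le k.$$
The dual minimizes $y_0+y_1k$, with $y_0$ free, subject to this quantity being at least $k_1$ and at least $k_2$. The points $x=(1,0)$ and $y=(0,1)$ are feasible. So an optimal $x$ has $k_1x_1+k_2x_2\ge k_1,k_2$, which is (C1) with $p=x_1$.

(C2). Maximize $kx$ subject to $kx\le l$. The dual constraint is $yk\ge k$, and $x=0$, $y=1$ are feasible. For an optimal pair put $d=l-kx$. Then $yd=0$ by (2.3).

At a place where $k>0$ we have $yk>yd$, so $d<k$ and $l\le kx+k$. This proves the following for all $k,l\in K$: at a place where $k>0$, if $q\in P$ and $qk=0$, then $ql=0$.

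Apply that statement to the pair $d,k$, with $q=y$. Wherever $d>0$ we obtain $yk=0$, and hence $k=0$. So $d$ is disjoint from $k$.

(C3). In the variables $\tilde x\in P^n$ and $t\in P$, maximize $kt$ subject to
$$\tilde x-zt=x,\qquad kt\le k.$$
The dual minimizes $yx+wk$, with $y$ free, subject to $y_j\ge0$ and $-yz+wk\ge k$. Feasible points are $(\tilde x,t)=(x,0)$ and $(y,w)=(0,1)$. At an optimum,
$$kt=yx+wk\ge k+y(x+z).$$
Wherever $k>0$, the hypothesis gives $\rho(x_j+z_j)\ge0$, so $kt\ge k$ there. Since $0\le kt\le k$, we conclude that $kt=k$. Also $x+zt=\tilde x\in P^n$.

(F). With $x$ and $t$ free, maximize $kt$ subject to $-Ax+bt=0$ and $kt\le k$. The dual minimizes $wk$, with $y$ free, subject to $yA=0$ and $yb+wk=k$. Feasible points are $(x,t)=(0,0)$ and $(y,w)=(0,1)$. At an optimum $wk=kt$, so $yb=k(1-t)$. ∎

**Example 1:** Let $S$ be the real cohomology ring of a closed connected oriented manifold, with top class $\varepsilon$ of integral $1$. Let $K=\mathbb R_{\ge0}\varepsilon$, and let $P$ consist of the classes with nonnegative component in degree $0$. Conditions (C1)–(C3) and their mirror images are immediate.

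Let $\mathfrak m$ be the ideal of classes of positive degree. If $b\notin AS^n$, then $b\notin AS^n+b\mathfrak m$, so some linear form is $0$ on this subspace and $1$ on $b$. By Poincaré duality the form is $z\mapsto\int yz$ for some row $y$. Then $yA=0$ and $yb=\varepsilon$. So (F) holds, and with it duality.

**Example 2:** Let $S$ be the real $2\times2$ matrices, $K=\mathbb R_{\ge0}e_{12}$, and $P$ the upper triangular matrices with nonnegative diagonal. The second columns of the $x_j$ and the first rows of the $y_i$ satisfy an ordinary pair of real dual programs, and they alone determine the gap. So duality holds. Here $I$ is not an ideal, and $\lambda\ne\rho$.

In commutative rings, (F) is a familiar property. A commutative ring is *self-FP-injective* if $Ax=b$ is solvable whenever $yA=0$ implies $yb=0$.

**Theorem 4.2:** Let $S$ be commutative. If duality holds, then $I$ is an ideal, and $S_{\mathfrak m}$ is self-FP-injective for every maximal ideal $\mathfrak m$ with $I_{\mathfrak m}\neq0$. Conversely, if $T=S$, then this property of the localizations, together with (C1)–(C3), implies duality.

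Proof: If duality holds, (F) with $A=(1)$ and $b=s$ shows the following.
$$\text{For } s\in S,\ k\in K,\ \text{ there is } t\in T \text{ with } kt=k \text{ and } st\in T.\tag{4.1}$$
So in both parts of the theorem $kS=kT$, and $I$ is an ideal. We claim that
$$ks\in ks^2S\qquad(k\in K,\ s\in S).\tag{4.2}$$
We may assume $s\in T$. By (C1), $|ks|\in ksT$. By (C2), $k=|ks|p+d$ with $d$ disjoint from $|ks|$. Wherever $d>0$ we have $k>0$ and $ks=0$, so $\rho s=0$. Hence $ds=0$, and multiplication by $s$ gives (4.2). It follows that $\mathfrak m k=0$ in $S_{\mathfrak m}$.

Consider the ideals $J=\{t:bt\in AS^n\}$ and $J'=\{yb:yA=0\}$. Condition (F) implies $k\in kJ+J'$, and is equivalent to this when $T=S$. The membership can be tested in the localizations. Where $k\neq0$, it says that either $Ax=b$ or the system $yA=0$, $yb=k$ is solvable in $S_{\mathfrak m}$.

This alternative implies that $S_{\mathfrak m}$ is self-FP-injective, after clearing denominators. Conversely, suppose that $S_{\mathfrak m}$ is self-FP-injective and that $Ax=b$ is unsolvable there. Then $Ax+bt=0$ forces $t$ to be a nonunit, so $kt=0$. Hence $yA=0$, $yb=k$ is solvable. Theorem 4.1 completes the proof. ∎

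Give a finite product of rings the product order and the product of the sets $P$. Duality holds for the product in a given size exactly when it holds in that size for each factor.

**Theorem 4.3:** Let $S$ be commutative and Noetherian, with $0,1\in P$. Duality holds if and only if $S$ is such a product $S_0\times S_1\times\dots\times S_r$, where:

- $S_0$ is ordered by equality, and $P_0$ is any subset containing $0$ and $1$;
- for $i\ge1$, $S_i$ is a local Artinian Gorenstein ring with an ordered residue field, $P_i$ is the set of elements with nonnegative residue, and $K_i=\varepsilon_iP_i$ for a generator $\varepsilon_i$ of the socle.

Proof: Duality is trivial in $S_0$. For $i\ge1$ the ring $S_i$ is self-injective and plainly satisfies (C1)–(C3), so Theorem 4.2 applies.

Now assume duality. The ideal $I$ is generated by finitely many elements of $K$. If $k$ is their sum, then $I=kS$ by (C2). By (4.2), $S/\operatorname{ann}k$ is von Neumann regular, and so is a finite product of fields $S/\mathfrak m_i$.

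Each $S_{\mathfrak m_i}$ is Noetherian and self-FP-injective. It is therefore self-injective, hence Artinian and Gorenstein. So $\mathfrak m_i$ is a minimal prime, and $S_i=S_{\mathfrak m_i}$ is a direct factor of $S$. Let $S_0$ be the remaining factor.

The ideal $I$ is the direct sum of the socles of $S_1,\dots,S_r$. The modules $I_U$ are simple quotients of $I$, they separate its elements, and a place is determined by its kernel. So the places correspond to these $r$ summands. Lemma 3.2 now orders the residue fields, shows that $K$ has the stated form, and gives $P\subseteq S_0\times P_1\times\dots\times P_r$.

Let $z\in S_1\times\dots\times S_r$. Whenever $kt=k$, the element $z(1-t)$ lies in $z$ times the radical of this product, and that radical is nilpotent. Repeated use of (4.1) therefore shows that $z\in T$. In the same way, repeated use of (C3) shows that $x+z\in P$ whenever $x\in P$ and the $r$ residues of $x+z$ are nonnegative. So $P$ is the stated product. ∎

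## 5. Rings for Which Duality Holds Only in Prescribed Sizes

**Theorem 5.1:** Let $\Delta$ be a set of pairs of positive integers. There is a ring as in Section 2 in which duality holds in exactly the sizes belonging to $\Delta$ if and only if $\Delta$ is closed under decreasing either coordinate. There is a commutative one if and only if, in addition, $\Delta$ is symmetric.

Proof: Necessity follows by adding zero rows and columns, and by passing to the opposite ring.

For sufficiency, note that the complement of $\Delta$ has finitely many minimal pairs $(M,N)$. If it has none, use $\mathbb Q$. Otherwise, by taking products, it is enough to construct for each $(M,N)$:

(a) a ring in which duality fails exactly when $m\ge M$ and $n\ge N$;

(b) a commutative ring in which it fails exactly when $(m,n)\ge(M,N)$ or $(m,n)\ge(N,M)$.

For $M=N=1$ the integers serve. Otherwise, by symmetry, assume $N\ge2$, and put $r=N-1$. We treat the two cases together.

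*The rings.* By an *algebra* we mean a $\mathbb Q$-algebra $R=\mathbb Q\oplus\mathfrak m$, where $\mathfrak m$ is a nil ideal, with a marked element $\varepsilon\in\mathfrak m$ satisfying $\varepsilon\mathfrak m=\mathfrak m\varepsilon=0$. Let $\chi:R\to\mathbb Q$ be the residue map, and put $\bar R=R/\mathbb Q\varepsilon$. Congruences are modulo $\mathbb Q\varepsilon$.

If $\varepsilon\ne0$, put $K=\mathbb Q_{\ge0}\varepsilon$ and $P=\{s:\chi s\ge0\}$. Then (C1)–(C3) and their mirror images hold. There is one place, and $\lambda=\rho=\chi$.

For an $m\times n$ matrix $A$, define subspaces of $\mathbb Q^n$ by
$$X(A)=\{\chi z: Az\equiv0\},\qquad V(A)=\{v:wA=\varepsilon v\text{ for some }w\text{ with entries in }\mathfrak m\}.$$
Let $X'(A),V'(A)\subseteq\mathbb Q^m$ be their mirror images. We have $V\subseteq X^\perp$ and $V'\subseteq X'^\perp$. Also $\dim W=\dim X+\dim V'$ and $\dim W'=\dim X'+\dim V$. By Theorem 3.3, duality holds for $A$ if and only if
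$$V(A)=X(A)^\perp\tag{5.1}$$
and its mirror image (5.1′) both hold.

We shall build an algebra in which (5.1) holds whenever $m<M$ or $n<N$, but fails for one $M\times N$ matrix. In case (a), (5.1′) will hold for all matrices. In case (b), the algebra will be commutative, so that (5.1′) is (5.1) for $A^\top$. This suffices.

*The exceptional system.* Let $E_0$ be the commutative algebra with basis
$$1;\qquad g_{ij},\ g^*_{ij},\ \xi_j;\qquad \varepsilon,\ g_{ij}\xi_l\qquad(1\le i\le M,\ \ 1\le j,l\le r).$$
The only nonzero products of basis elements other than $1$ are the $g_{ij}\xi_l$ and $g^*_{ij}g_{ij}=\varepsilon$. Put $G=(g_{ij})$ and $h=G\xi$. Let $R_0$ be the subalgebra spanned by $1$, $\varepsilon$, and the $g_{ij}$, $g^*_{ij}$, $h_i$.

Until the last step, all algebras are finite-dimensional, come with a homomorphism from $R_0$ preserving $\varepsilon$, and obey the following *law*:

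- in case (a), $g^*_{ij}\,\mathfrak m\,g_{pl}=0$ for all indices;
- in case (b), commutativity, which implies the law of case (a).

In such an algebra with $\varepsilon\ne0$, multiplication on the left by the $g^*_{ij}$ gives
$$Gx\equiv0\ \Longrightarrow\ \chi x=0,\tag{5.2}$$
$$GJ\equiv HG\ \Longrightarrow\ \chi J=\mu I_r\ \text{ and }\ \chi H=\mu I_M\ \text{ for some }\mu\in\mathbb Q.\tag{5.3}$$
Here $I_r$ and $I_M$ are identity matrices. Indeed, multiplying entry $(i,l)$ of the hypothesis of (5.3) by $g^*_{pj}$ gives $\delta_{pi}\,\chi J_{jl}=\delta_{jl}\,\chi H_{ip}$.

Call an algebra $R\supseteq R_0$ *admissible* if

(α) $Gx\equiv h$ has no solution in $R$;

(β) $R$ lies in an algebra in which $Gx=h$ has a solution with entries in $\mathfrak m$.

The algebra $R_0$ is admissible.

*Square-zero extensions.* If $E$ is an algebra and $L$ is a finite-dimensional left $\bar E$-module, make $E\oplus L$ an algebra with $L^2=0$. The right action is $\ell s=\chi(s)\ell$ in case (a), and $\ell s=s\ell$ in case (b). The law is preserved. The mirror construction applies to right modules.

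For a vector $\varphi$ of polynomials, noncommutative in case (a), we have in $E\oplus L$
$$\varphi(x+\ell)=\varphi(x)+\partial\varphi(x)\,\ell .$$
Here $\partial\varphi(x)$ is a matrix over $E$ that does not depend on the left module $L$. These derivatives obey the chain rule.

**Claim.** *Let $R$ be admissible, let $A$ be an $m\times n$ matrix over $R$ with $m<M$ or $n<N$, and let $v\in\mathbb Q^n$. In some admissible $R'\supseteq R$, either $v\in V(A)$ or $v\notin X(A)^\perp$. In case (a), the mirror statement holds for matrices of every size.*

Choose $d$ so that $\mathfrak m^d=0$ in an algebra witnessing (β). Let $B$ be the algebra generated over $R$ by $\xi_1,\dots,\xi_r\in\mathfrak m$, subject only to the general requirements above and to
$$G\xi=h,\qquad \mathfrak m^{d+1}=0.$$
By (β), $R$ embeds in both $B$ and $B/\mathfrak m^d$. There are two possibilities.

*First, suppose that $v\in X(A)^\perp$ in $B$.* Let $L=\bar B^m$ be the right module of columns, with unit vectors $w_1,\dots,w_m$. The elements
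$$(-\varepsilon\,v\cdot\chi z,\ Az),\qquad z\in B^n,$$
form a two-sided ideal of $B\oplus L$. By our supposition it meets $B$ in $0$. So the quotient $E$ contains $B$, and $wA=\varepsilon v$ in $E$.

Let $R'$ be generated in $E$ by $R$ and the $w_i$. It satisfies (β). The homomorphism $E\to\bar B$ that kills $L$ maps $R'$ onto $\bar R$, so (α) holds too. The mirror argument is identical.

*Second, suppose that some $z\in B^n$ has $Az=\varepsilon u$, with $u$ rational, and $v\cdot\chi z\ne0$.* After multiplying by a unit and renumbering, we may assume $z_n=1$. Write $z=\chi z+(f(\xi),0)$, where the polynomials $f$ have constant terms in $\mathfrak m$. Then $Cf(\xi)=e$, where $C$ consists of the first $n-1$ columns of $A$, and $e=\varepsilon u-A\chi z$ has entries in $R$.

Let $E$ be generated over $R$ by elements $\xi,\eta$ of $\mathfrak m$, subject only to the general requirements and to
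$$G\xi=h,\qquad C\eta=e,\qquad \mathfrak m^{d+1}=0.$$
The substitution $\eta\mapsto f(\xi)$ maps $E$ to $B$, so $R$ embeds in $E$. Let $R'$ be generated in $E$ by $R$ and $\eta$. It satisfies (β), and $v\notin X(A)^\perp$ in $R'$. It remains to prove (α).

Suppose that $G\varphi(\eta)\equiv h$ for some polynomials $\varphi$ over $R$. By (5.2), applied to $\varphi(\eta)-\xi$, their constant terms lie in $\mathfrak m$. Put $\theta(\xi)=\varphi(f(\xi))$. Then $G\theta(\xi)=h$ in $\bar B$. We shall show that the rational matrix
$$\Lambda=\chi(\partial\theta)=\chi(\partial\varphi)\,\chi(\partial f)$$
is zero. Here $\partial f$ is evaluated at $\xi$, and $\partial\varphi$ at $f=f(\xi)$.

Let $\Gamma=B/(\mathfrak m^d+\mathbb Q\varepsilon)$. For any finite-dimensional left $\Gamma$-module $L$, we have $\mathfrak m^{d+1}=0$ in $\Gamma\oplus L$. So a solution there of the defining equations of $B$ or $E$, with entries in $\mathfrak m$, satisfies all their consequences.

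Take for $L$ the module generated by $\ell_1,\dots,\ell_r$ subject to $G\ell=0$. Then $\xi+\ell$ solves the equations of $B$, so $C\,\partial f\,\ell=0$. This means that $C\,\partial f=\Phi G$ for an $m\times M$ matrix $\Phi$ over $\Gamma$.

Next take for $L$ the module defined by $C\ell=0$. Then $(\xi,f+\ell)$ solves the equations of $E$, so $G\,\partial\varphi=\Psi C$ for an $M\times m$ matrix $\Psi$. Hence
$$G\,(\partial\varphi\,\partial f)=(\Psi\Phi)\,G\quad\text{in }\Gamma .$$
By (5.3) in $B/\mathfrak m^d$, we have $\Lambda=\mu I_r$ and $\chi(\Psi)\chi(\Phi)=\mu I_M$. These matrices have ranks at most $n-1$ and $m$, respectively. Since $n-1<r$ or $m<M$, we get $\mu=0$ and $\Lambda=0$.

For the mirror statement in case (a), the construction is the same, but the new equations read $\eta C=e$. We prove $\Lambda=0$ as follows, without regard to size. Take $L=\mathbb Q$, on which $\mathfrak m$ acts as zero, and any $\ell\in\mathbb Q^r$. Then $G\ell=0$, so the rational vector $a=\chi(\partial f)\ell$ satisfies $a^\top\chi(C)=0$. Now take $L=\Gamma$ and regard $a$ as a vector over $L$. The right action on $L$ is through $\chi$, so $(\xi,f+a)$ solves the equations of $E$. Hence $G\,\partial\varphi\,a=0$ in $\Gamma$, and (5.2) gives $\Lambda\ell=\chi(\partial\varphi)a=0$.

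In either situation $\Lambda=0$. So each nonconstant monomial of $\theta$ can be written with at least two factors that are variables or elements of $\mathfrak m$. Consequently, if two vectors with entries in $\mathfrak m$ agree modulo $\mathfrak m^j$, their images under $\theta$ agree modulo $\mathfrak m^{j+1}$.

Every solution of $Gx=h$ in $\bar B$ with entries in $\mathfrak m$ is the image of $\xi$ under an endomorphism fixing $\bar R$. So $\theta$ carries such solutions to solutions, and the $d$-th iterate $\theta^d(\xi)$ is a solution. Since $\mathfrak m^{d+1}=0$, it equals $\theta^d(0)$, which has entries in $\bar R$. This contradicts (α) for $R$, and proves the Claim.

*The limit.* Each admissible algebra presents countably many pairs $(A,v)$, and both outcomes in the Claim persist in extensions. We can therefore form a chain $R_0\subseteq R_1\subseteq\cdots$ of admissible algebras in which every eligible pair over every $R_i$ is eventually treated. In case (a) we treat the mirror pairs as well. Let $S$ be the union. In $S$, (5.1) holds whenever $m<M$ or $n<N$, and in case (a), (5.1′) always holds.

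Finally, consider the $M\times N$ matrix $(G\mid h)$. By (α), every member of $X(G\mid h)$ has last coordinate $0$, so the last unit vector lies in $X(G\mid h)^\perp$. If it lay in $V(G\mid h)$, some $R_i$ would contain $w$ with $wG=0$ and $wh=\varepsilon$. Then (β) would give $\varepsilon=wGx=0$. So (5.1) fails for this matrix. ∎

**Corollary 5.2:** For every $r\ge 1$ there is a commutative local ring, ordered as in Section 2, in which duality holds for all programs with at most $r$ constraints and for all programs with at most $r$ variables, but fails in size $(r+1,r+1)$. No finite set of first-order sentences in $+,\cdot,\le,P$ characterizes duality, either among commutative rings or among all systems satisfying Hoffman's postulates.

Proof: For the first statement use construction (b) with $M=N=r+1$. For the second, duality in each size is one first-order sentence. By compactness, a finite characterization would follow from finitely many of these sentences, contrary to the first statement. ∎

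The corollary does not depend on having $P\ne S$. In this ring, $P$ is a subsemiring containing $\mathfrak m$, and the failing program supplied by Theorem 3.3 has all its data in $\mathfrak m$. Replacing $S$ by $P$ gives a commutative semiring with the same duality properties as in the corollary. In it every element is an admissible multiplier, as in all three of Hoffman's examples.

## References

[1] W. Al-Kawarit and F. Couchot, Comparison of some purities, flatnesses and injectivities, arXiv:1002.0238.

[2] D. Bartl, Farkas' Lemma, other theorems of the alternative, and linear programming in infinite-dimensional spaces: a purely linear-algebraic approach, *Linear and Multilinear Algebra* 55 (2007), 327–353.

[3] A. Bigard, K. Keimel and S. Wolfenstein, *Groupes et anneaux réticulés*, Lecture Notes in Mathematics 608, Springer, 1977.

[4] J. Chen, N. Ding, Y. Li and Y. Zhou, On $(m,n)$-injectivity of modules, *Communications in Algebra* 29 (2001), 5589–5603.

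[5] T. Chih, Generalized affine programming & duality gap with non-division rings, arXiv:1504.02501.

[6] M. Dvorak and V. Kolmogorov, Duality theory in linear optimization and its extensions – formally verified, *Annals of Formalized Mathematics* 2 (2026); arXiv:2409.08119.

[7] T. Fritz, Abstract Vergleichsstellensätze for preordered semifields and semirings II, arXiv:2112.05949.

[8] W. Hodges, *Building Models by Games*, Cambridge University Press, 1985.

[9] A. J. Hoffman, On abstract dual linear programs, *Naval Research Logistics Quarterly* 10 (1963), 369–373.

[10] A. J. Hoffman and J. B. Kruskal, Integral boundary points of convex polyhedra, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956, 223–246.

[11] D. Wilding, M. Johnson and M. Kambites, Exact rings and semirings, arXiv:1212.5358.

[12] U. Zimmermann, *Linear and Combinatorial Optimization in Ordered Algebraic Structures*, Annals of Discrete Mathematics 10, North-Holland, 1981.
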